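\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\dep}{{=}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Imp}{\mathrm{Imp}}
\newcommand{\Horn}{\mathrm{Horn}}
\newcommand{\Univ}{\mathrm{Univ}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\C}{\mathcal{C}}

\title{Classifying Independence Implication over Positive\\
Commutative Semirings with Multiplicative Cancellation}
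\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly how the implication problem for conditional independence depends on the semiring that annotates a finite relation. The semirings considered are positive, commutative, and multiplicatively cancellative, as is usual for independence atoms. We prove that all implications valid over $K$ are valid over $L$ if and only if all universal Horn sentences true of the nonzero fractions of $K$ are true of the nonzero fractions of $L$. The same criterion holds for functional dependencies with unconditional independence. When marginal distribution equivalence is added, the full universal theory takes the place of the Horn theory. It follows that the idempotent semirings of this kind have exactly two implication problems for conditional independence, the relational and the tropical one, while the additively cancellative ones have continuum many. We also characterize algebraically the semirings over which probabilistic reasoning about independence is sound, and those over which it is sound and complete.
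\end{abstract}

\section{Introduction}

Conditional independence is used in several areas to say that a large object can be rebuilt from two of its parts. In probability theory it describes the factorization of a distribution. In database theory, where it is called embedded multivalued dependency, it describes a lossless join, and in the theory of ranking functions it describes the splitting of a rank into summands. The basic inference rules are the same in these areas. The full sets of valid rules are not, as Studen\'y showed by examples \cite{studeny93}.

Semirings make it possible to ask where such differences come from. A $K$-relation \cite{green07} gives each tuple a weight from a semiring $K$. Barlag et al.\ \cite{barlag23} brought these annotations into team semantics \cite{vaananen07}, defined independence for $K$-teams, and raised the question of how its axiomatic properties depend on the algebra of $K$. Hannula \cite{hannula24} showed that the semigraphoid axioms are sound when $K$ is positive, commutative, and multiplicatively cancellative. We call such semirings \emph{admissible}. They include the Boolean, bag, probability, provenance, tropical, and Viterbi semirings.

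For restricted classes of dependencies, the semiring has turned out to matter very little. Functional dependencies (FDs) with saturated conditional independence have one complete axiomatization over all admissible semirings \cite{hannula24}, and inclusion dependencies over naturally ordered positive monoids have two \cite{hannula26}. Hirvonen \cite{hirvonen25} proved uniform completeness theorems for many combined classes. For instance, unary marginal identity and unary marginal distribution equivalence (UMDE) can be combined either with FDs or with independence atoms (IAs), and in both cases all additively cancellative admissible semirings have the same implication problem. Much less is known when FDs and IAs occur together, or for general conditional independence (CI). The implication problem for CI is undecidable for relations \cite{herrmann95} and for probability distributions \cite{kuhne22,li23}, so semirings cannot be compared by way of an effective complete axiomatization. The closest earlier result is a sufficient condition: the probabilistically valid CI implications hold over every cancellative positive semiring whose natural order is total \cite{hannula24}.

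The main result of this paper is a necessary and sufficient condition, for every pair of admissible semirings. Let $G_K$ be the set of nonzero fractions of $K$, with addition and multiplication. We show that \emph{every CI implication valid over $K$ is valid over $L$ if and only if every universal Horn sentence true in $G_K$ is true in $G_L$}. The condition is the same for the smaller class FD+IA, and it does not change if marginal identities (MIs) are added. Thus the valid rules of independence retain the entire Horn theory of the weights, and they depend on nothing else. Marginal distribution equivalence (MDE) and inclusion (MDI) distinguish more semirings, and we find the exact invariant also for them and for weighted inclusion dependencies (INDs). Table~\ref{tab:results} gives an overview. Its last row covers all the atoms studied in \cite{hirvonen25} together.

\begin{table}[t]
\centering\small
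\begin{tabular}{c|c|c|c}
Implication problem & Semirings & Complete invariant & Theorem\\ \hline
FD+IA & admissible & Horn theory of $G_K$ & \ref{thm:horn}\\
disjoint CI & admissible & Horn theory of $G_K$ & \ref{thm:horn}\\
FD+MI+CI & admissible & Horn theory of $G_K$ & \ref{thm:horn}\\
FD+IA+UMDE & admissible & universal theory of $G_K$ & \ref{thm:univ}\\
FD+MI+CI+MDE+MDI & admissible & universal theory of $G_K$ & \ref{thm:univ}\\
the same with IND & admissible, ordered & universal theory of $(G_K,\preceq)$ & \ref{thm:ord}\\ \hline
\end{tabular}
\caption{In each row, the implications valid over $K$ are among those valid over $L$ exactly when the invariant of $K$ is contained in that of $L$. ``Ordered'' means totally zero-min ordered. The relation $\preceq$ is defined in Section~\ref{sec:clauses}.}
\label{tab:results}
\end{table}

The classification turns questions about independence into questions of algebra. For CI over admissible semirings we obtain the following answers. Every idempotent semiring other than the Boolean one has the implication problem of the tropical semiring. Set semantics and bag semantics give the only two maximal implication problems, and provenance polynomials give the same one as bags. Probabilistic inference is sound over $K$ exactly when $K$ is additively cancellative and weighted sums of squares vanish only trivially. Finally, a field of real algebraic numbers can be recovered from the implications valid over its nonnegative part, so there are continuum many implication problems.

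The main difficulty is to express equations between weights by independence atoms. These atoms cannot name a value or bound the number of values, and they are preserved under products of teams. We show that a fixed pattern of FDs and IAs forces variables to behave as Boolean functions evaluated coordinatewise on bit vectors. Further atoms make the coordinates independent, and equations can then be imposed in each coordinate. Several ingredients have precedents. The extraction of an abelian group from a linear configuration is a known technique \cite{herrmann95,matus99a,li23}, of which we give a short version before adding a multiplication to the group. Testing equality of distributions with an independent selector is an idea used in \cite{hannula19,li23fo}. Polynomial equations have been encoded in \emph{Gaussian} conditional independence, by different means, in \cite{boege22}.

\section{Preliminaries}

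In this section we fix our notation for semirings and teams, which mostly follows \cite{hirvonen25}.

\subsection{Semirings}

A semiring $K=(K,+,\times,0,1)$ is \emph{positive} if sums and products of nonzero elements are nonzero. It is \emph{multiplicatively cancellative} if $hk=hk'$ and $h\neq0$ imply $k=k'$, \emph{additively cancellative} if $h+k=h+k'$ implies $k=k'$, and \emph{idempotent} if $1+1=1$. A \emph{total zero-min order} is a total order with least element $0$ for which both operations are monotone.

\begin{definition}
A semiring $K$ with $0\neq1$ is \emph{admissible} if it is positive, commutative, and multiplicatively cancellative. Such a semiring embeds in its semifield of fractions $F_K$, which is again positive \cite[Lemma~1]{hannula24}. We write $G_K$ for the structure $(F_K\setminus\{0\},+,\times,1)$.
\end{definition}

If an admissible $K$ has a total zero-min order and $h\neq 0$, then $k\leq k'$ is equivalent to $kh\leq k'h$. The order therefore extends to $F_K$ by comparing numerators over a common denominator.

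\begin{example}
The Boolean semiring $\B$ is the only admissible semiring for which $G_K$ has one element. For the bag semiring $\N$ and the probability semiring $\R_{\geq0}$ we get $\Q_{>0}$ and $\R_{>0}$. For the provenance semiring $\N[X]$ we get the quotients of nonzero polynomials with coefficients in $\N$. The tropical semiring $\T=(\R\cup\{\infty\},\min,+,\infty,0)$ and the Viterbi semiring $([0,1],\max,\times,0,1)$ both give a copy of $(\R,\max,+,0)$.
\end{example}

\begin{lemma}\label{lem:basic}
Let $K$ be admissible. The group $(G_K,\times,1)$ is torsion-free. If $K$ is not idempotent, then $\Q_{>0}$ embeds in $G_K$.
\end{lemma}
\begin{proof}
If $g^n=1$ with $n\geq1$, then multiplication by $g$ fixes the nonzero element $1+g+\dots+g^{n-1}$, so $g=1$. If two of the sums $1,\,1+1,\,1+1+1,\dots$ are equal, then there are only finitely many such sums. Hence $1+1$ has finite multiplicative order, and $1+1=1$. Otherwise $\N$ embeds in $K$, and $\Q_{>0}$ embeds in $G_K$.
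\end{proof}

\subsection{$K$-Teams and Dependencies}

Let $X$ be a finite set of assignments to a finite set $D$ of variables. A \emph{$K$-team} is a function $\X\colon X\to K$. Assignments of weight zero will play no role, and the empty team satisfies every atom. We therefore assume that $X\neq\emptyset$ and that all weights are nonzero, and we call $X$ the \emph{support}.

Let $h$ be a function on $X$, for example a tuple of variables. We write $X(h)$ for its set of values and $|\X_{h=p}|$ for the sum of the weights of those $s\in X$ on which $h$ has value $p$. The total weight is $|\X|$. The \emph{spectrum} of $h$ is the multiset $\{\{\,|\X_{h=p}|:p\in X(h)\,\}\}$. The atoms have the following semantics.
\begin{itemize}
\item FD: $\X\models\dep(\bar x,\bar y)$ iff any two assignments of $X$ that agree on $\bar x$ agree on $\bar y$.
\item CI: $\X\models\bar y\perp_{\bar x}\bar z$ iff
$|\X_{\bar x\bar y\bar z=\bar p\bar q\bar r}|\times|\X_{\bar x=\bar p}|=|\X_{\bar x\bar y=\bar p\bar q}|\times|\X_{\bar x\bar z=\bar p\bar r}|$ for all $\bar p,\bar q,\bar r$.
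\item MI: $\X\models\bar x\approx\bar y$ iff $|\X_{\bar x=\bar p}|=|\X_{\bar y=\bar p}|$ for all $\bar p$.
\item IND: $\X\models\bar x\leq\bar y$ iff $|\X_{\bar x=\bar p}|\leq|\X_{\bar y=\bar p}|$ for all $\bar p$.
\item MDE: $\X\models\bar x\approx^*\bar y$ iff $\bar x$ and $\bar y$ have the same spectrum.
\item MDI: $\X\models\bar x\subseteq^*\bar y$ iff the spectrum of $\bar x$ is a submultiset of that of $\bar y$.
\end{itemize}
In the last four atoms both tuples are repetition-free, and in MIs and INDs they have equal length. INDs require a total zero-min order on $K$. A CI with empty $\bar x$ is an IA, written $\bar y\perp\bar z$. A CI is \emph{disjoint} if no variable occurs in it twice. A UMDE is an MDE between single variables.

Let $K$ be admissible. Multiplying all weights by an element of $G_K$ does not change which atoms hold. We can thus clear the denominators of an $F_K$-team, or divide a $K$-team by its total weight. Consequently, we may always work with $F_K$-teams of total weight $1$, which we call \emph{normalized}. For these we write $P(h=p)$ for $|\X_{h=p}|$ and call $p\mapsto P(h=p)$ the \emph{law} of $h$. Functions $h_1,\dots,h_r$ are \emph{independent} if their joint law is the product of their laws. For $r=2$ this is what an IA states. By distributivity, independence is preserved when some $h_i$ is omitted or replaced by a function of it.

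\section{Implication Problems and Clauses}\label{sec:clauses}

In this section we define the objects to be compared and prove the easier half of the classification.

We write $\Sigma\models_K\tau$ if each $K$-team that satisfies $\Sigma$ satisfies $\tau$. For a class $\C$ of atoms, $\Imp_\C(K)$ is the set of pairs $(\Sigma,\tau)$ such that $\Sigma\cup\{\tau\}$ is a finite subset of $\C$ and $\Sigma\models_K\tau$.

\begin{definition}
A \emph{term} is built from variables $\xi_1,\xi_2,\dots$ and the constant $1$ using $+$ and $\times$. A \emph{clause} is a sentence
\[
\forall\bar\xi\,(\varphi_1\wedge\dots\wedge\varphi_r\to\psi_1\vee\dots\vee\psi_k),\qquad r,k\geq0,
\]
whose \emph{premises} $\varphi_i$ and \emph{conclusions} $\psi_j$ are equations between terms. It is a \emph{Horn clause} if $k\leq1$. When $k=0$, the clause says that the premises have no common solution. We denote by $\Univ(K)$ and $\Horn(K)$ the sets of clauses and of Horn clauses true in $G_K$.

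If $K$ is totally zero-min ordered, let $p\preceq_r q$ mean that $p\leq q$ and $p+r=q+r$. An \emph{ordered clause} may use this ternary relation in addition to equations, and $\Univ_\preceq(K)$ is the set of ordered clauses true in $G_K$.
\end{definition}

Clauses are preserved under substructures, and Horn clauses also under nonempty direct products.

\begin{proposition}\label{prop:easy}
Let $K$ and $L$ be admissible. Then $\Imp_\C(K)\subseteq\Imp_\C(L)$ in each of the following cases.
\begin{itemize}
\item[(i)] $\Horn(K)\subseteq\Horn(L)$, and $\C$ is FD+MI+CI.
\item[(ii)] $\Univ(K)\subseteq\Univ(L)$, and $\C$ is FD+MI+CI+MDE+MDI.
\item[(iii)] $K$ and $L$ are totally zero-min ordered, $\Univ_\preceq(K)\subseteq\Univ_\preceq(L)$, and $\C$ consists of all atoms.
\end{itemize}
\end{proposition}
\begin{proof}
Fix a support $X$, and regard the weights as unknowns $\xi_s$, $s\in X$. It suffices to express the statement ``every team with support $X$ that satisfies $\Sigma$ satisfies $\tau$'' by clauses of the relevant kind, in a way that does not depend on the semiring.

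A marginal is either a term or an empty sum, and by positivity a term never evaluates to zero. The truth of an FD is decided by $X$. Each equation in the definition of an MI or a CI is trivially true, trivially false, or an equation between terms. Each of these atoms is therefore either false for all weights or equivalent to a finite conjunction of equations. This proves (i). An MDE or MDI is a finite disjunction of such conjunctions, indexed by the bijections or injections from $X(\bar x)$ to $X(\bar y)$. Passing to conjunctive normal form gives (ii).

For (iii), consider $\bar x\leq\bar y$, which fails unless $X(\bar x)\subseteq X(\bar y)$. Assume this inclusion, let $\bar p\in X(\bar x)$, and put $u=|\X_{\bar x=\bar p}|$ and $v=|\X_{\bar y=\bar p}|$. Let $c$ be the sum of the other marginals of $\bar x$. If the atom holds, then $u+c\leq v+c\leq|\X|=u+c$. So $u+c=v+c$, and adding $u$ gives $u+|\X|=v+|\X|$. The atom is thus equivalent to the conjunction of the formulas $u\preceq_{|\X|}v$ over all $\bar p\in X(\bar x)$.
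\end{proof}

\section{Encoding Clauses as Implications}

We now prove the converse direction by translating each clause into one implication. We first control the support of a team, then its weights, and finally we impose the premises and conclusions of the clause. In this section the variables of a team are Boolean functions. Juxtaposition of functions means their product, and tuples are written in parentheses.

\subsection{The Structure of the Support}

Fix $d\geq1$. Let $\Omega=\F^{d+6}$, and name its coordinate functions
\[
\bar w=(w_1,\dots,w_d),\quad t,\quad c,\quad b,\quad b',\quad a,\quad a'.
\]
Let $D$ be the ring of all functions $\Omega\to\F$. We use $D$ as the set of variables, so an assignment $s$ gives a value $s(f)$ to every $f\in D$. These values are arbitrary and need not be bits. A tuple $(u_1,\dots,u_6)\in D^6$ is a \emph{frame} if $(\bar w,u_1,\dots,u_6)\colon\Omega\to\F^{d+6}$ is a bijection. A frame remains a frame if we permute it, or if we add to one entry a function of $\bar w$ and the other entries.

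\begin{definition}
The finite set $\Gamma_d$ consists of
\begin{itemize}
\item[(i)] the FDs $\dep(\bar f,g)$, where $\bar f$ is a repetition-free, possibly empty tuple from $D$, and $g\in D$ is a function of $\bar f$ on $\Omega$, and
\item[(ii)] the IAs $(\bar w,u_1,\dots,u_5)\perp u_6$, where $(u_1,\dots,u_6)$ is a frame.
\end{itemize}
\end{definition}

For any $n$, the assignments $f\mapsto(f(\omega_1),\dots,f(\omega_n))$ with $\omega_1,\dots,\omega_n\in\Omega$, all with weight $1$, form a team that satisfies $\Gamma_d$. The next lemma shows that every model of $\Gamma_d$ evaluates the functions of $\bar w$ and $t$ in this coordinatewise way. The other five coordinates are only tools for its proof. We use the subrings
\[
D_1=\{\text{functions of }\bar w,t,c,b,b'\},\quad D_2=\{\text{functions of }\bar w,t,c\},\quad D_3=\{\text{functions of }\bar w,t\},
\]
and view the elements of $D_3$ as functions on $\F^{d+1}$.

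\begin{lemma}\label{lem:support}
Let $X$ be the support of a team over a positive semiring that satisfies $\Gamma_d$. There are $n\geq0$ and maps $\pi_1,\dots,\pi_n\colon X\to\F^{d+1}$ such that the vectors $\hat f(s):=(f(\pi_1(s)),\dots,f(\pi_n(s)))$ have the following properties.
\begin{itemize}
\item[(i)] For all $f\in D_3$ and $s,s'\in X$, we have $s(f)=s'(f)$ iff $\hat f(s)=\hat f(s')$.
\item[(ii)] The map $\hat t\colon X\to\F^n$ is surjective.
\end{itemize}
\end{lemma}
\begin{proof}
By the FDs, two assignments that agree on some variables agree on all functions of these variables. We use this without further mention. By the IAs and positivity, we have the following property.
\begin{itemize}
\item[(F)] Given $s\in X$ and a frame, we can change the values of any entries $u$ of the frame to arbitrary values in $X(u)$, keep the values of $\bar w$ and of the other entries, and find an assignment in $X$ with these values.
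\end{itemize}

\emph{Step 1: addition.} We construct a finite $\F$-vector space $M$ and maps $\lambda_f\colon X\to M$, $f\in D_1$, such that
\begin{equation}\label{eq:label}
\lambda_f(s)=\lambda_f(s')\iff s(f)=s'(f),\qquad\text{and}\qquad\lambda_{f+g}=\lambda_f+\lambda_g .
\end{equation}
Fix $o\in X$ and let $V=\{a,a',a+a'\}$. If $v,v'\in V$ are distinct and $f,g\in D_1$, then $(t,c,b,b',f+v,g+v')$ is a frame. For $v\in V$, $f\in D_1$, and $s\in X$, define
\[
\lambda^v_f(s):=s^*(v),\quad\text{where }s^*\in X,\quad s^*(f)=s(f),\quad s^*(f+v)=o(f+v).
\]
Such an $s^*$ exists by (F). Since $v$ is a function of $f$ and $f+v$, the value $s^*(v)$ depends only on $s(f)$. Since $f$ is a function of $v$ and $f+v$, it also determines $s(f)$.

For distinct $v,v'\in V$, define $\iota_{v,v'}\colon X(v)\to X(v')$ by $\iota_{v,v'}(s(v))=s(v')$, where $s$ ranges over the assignments that agree with $o$ on $v+v'$. This map is well defined, and it is total by (F). Choose $s^*$ that agrees with $s$ on $D_1$ and with $o$ on both $f+v$ and $f+v'$. Then $s^*$ agrees with $o$ on $v+v'$, which shows that
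\[
\lambda^{v'}_f=\iota_{v,v'}\circ\lambda^v_f .
\]
Next, let $\Psi\colon X(a)\times X(a')\to X(a+a')$ be the function with $s(a+a')=\Psi(s(a),s(a'))$ for all $s\in X$. Choose $s^*$ that agrees with $s$ on $D_1$ and with $o$ on both $f+a$ and $g+a'$. Then $s^*$ agrees with $o$ on $(f+g)+(a+a')$, so
\[
\lambda^{a+a'}_{f+g}(s)=\Psi\bigl(\lambda^a_f(s),\lambda^{a'}_g(s)\bigr).
\]
Put $M:=X(a)$, $\lambda_f:=\lambda^a_f$, and $p+q:=\iota_{a+a',a}\bigl(\Psi(p,\iota_{a,a'}(q))\bigr)$ for $p,q\in M$. Then \eqref{eq:label} holds.

Call $(u_1,\dots,u_4)\in D_1^4$ a \emph{short frame} if $(u_1,\dots,u_4,a,a')$ is a frame. For each entry $u$ of a short frame, $\lambda_u$ is onto $M$. Indeed, $u+a$ and $a$ lie in a common frame, so for $p\in M$ there is $s$ with $s(a)=p$ and $s(u+a)=o(u+a)$, and then $\lambda_u(s)=p$. By (F), the map $(\lambda_t,\lambda_c,\lambda_b)$ is onto $M^3$. Hence \eqref{eq:label} transfers associativity and commutativity from $D_1$ to $M$. The map $\lambda_0$ is constant. As $t+0=t$ and $t+t=0$, its value is a neutral element $0\in M$, and $p+p=0$ for all $p\in M$. So $M$ is a vector space over $\F$. Let $n$ be its dimension.

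For $g\in D_1$, write $\delta_{s,s'}(g):=\lambda_g(s)+\lambda_g(s')$. This is additive in $g$, and it is zero iff $s(g)=s'(g)$.

\emph{Step 2: multiplication.} For $f\in D_2$ and $s\in X$ we construct a linear map $E_f(s)\colon M\to M$, depending only on $f$ and $s(f)$, such that
\begin{equation}\label{eq:mult}
\delta_{s,s'}(fg)=E_f(s)\,\delta_{s,s'}(g)\quad\text{if }s'(f)=s(f)\text{ and $g$ is a function of }\bar w,t,c,b.
\end{equation}
Let $Y$ be the set of assignments that agree with $s$ on $f$, and let $(t,c,u,v)$ be a short frame. By (F), the pair $(\lambda_u,\lambda_v)$ maps $Y$ onto $M^2$. For $z\in\{u,v,u+v\}$, the product $fz$ is a function of $f$ and $z$. So there is a unique map $B_z\colon M\to M$ with $\lambda_{fz}=B_z\circ\lambda_z$ on $Y$. The identity $fu+fv=f(u+v)$ gives $B_u(p)+B_v(q)=B_{u+v}(p+q)$ for all $p,q\in M$. With $L_z(p):=B_z(p)+B_z(0)$, we obtain
\[
L_u(p)+L_v(q)=L_{u+v}(p+q).
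\]
Setting $q=0$ and then $p=0$ shows that $L_u=L_{u+v}=L_v$, and so this map is linear. Define $E_f(s):=L_b$. The choices $(u,v)=(b,b')$ and $(u,v)=(b,b'+g)$ give $L_{b'}=L_{b'+g}=E_f(s)$. Therefore, for $s'\in Y$,
\[
\delta_{s,s'}(fg)=\delta_{s,s'}(f(b'+g))+\delta_{s,s'}(fb')=E_f(s)\bigl(\delta_{s,s'}(b'+g)+\delta_{s,s'}(b')\bigr),
\]
which is \eqref{eq:mult}.

Given $s\in X$ and $p\in M$, choose $s'$ that agrees with $s$ on $D_2$ and has $\delta_{s,s'}(b)=p$. Then $E_f(s)p=\delta_{s,s'}(fb)$ for all $f\in D_2$. Hence $E_f(s)$ is additive in $f$, and $E_1(s)$ is the identity. Moreover, for $f,g\in D_2$,
\[
E_{fg}(s)p=\delta_{s,s'}(f(gb))=E_f(s)\,\delta_{s,s'}(gb)=E_f(s)E_g(s)p .
\]
Thus, for each $s$, the map $f\mapsto E_f(s)$ is a unital ring homomorphism on $D_2$.

\emph{Step 3: coordinates.} Let $f,g\in D_3$ and $s,s'\in X$. For $h\in\{c,c+f\}$, property (F) gives an $s''$ that agrees with $s'$ on $D_3$ and with $s$ on $h$. The maps $E_g(s')=E_g(s'')$ and $E_h(s)=E_h(s'')$ commute by Step~2. So $E_g(s')$ commutes with $E_c(s)+E_{c+f}(s)=E_f(s)$.

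The maps $E_f(s)$, $f\in D_3$, $s\in X$, are thus commuting idempotents, and they have a common eigenbasis $e_1,\dots,e_n$. For fixed $i$ and $s$, the eigenvalue of $E_f(s)$ at $e_i$ defines a unital ring homomorphism $D_3\to\F$. Such a homomorphism is evaluation at a point, which we call $\pi_i(s)$. Now $E_f(s)$ is the diagonal matrix with diagonal $\hat f(s)$. In particular, $s(f)$ determines $\hat f(s)$.

\emph{Step 4: the coordinates determine the values.} Let $f\in D_3$, $s,s'\in X$, and $p:=\delta_{s,s'}(f)$. By (F), there are $s_1,s_2$ that agree with $s'$ on $D_3$ and satisfy $s_1(c)=s(c)$ and $s_2(c+f)=s(c+f)$. Then $\delta_{s,s_1}(f)=\delta_{s,s_2}(c)=\delta_{s_1,s_2}(c)=p$. We apply \eqref{eq:mult} three times, using $cf=(c+f)c+c$ in the last case:
\[
\delta_{s,s_1}(cf)=E_c(s)p,\qquad\delta_{s_1,s_2}(cf)=E_f(s')p,\qquad\delta_{s,s_2}(cf)=E_{c+f}(s)p+p .
\]
The left-hand sides add up to zero, so $p=(E_f(s)+E_f(s'))p$. If $\hat f(s)=\hat f(s')$, this gives $p=0$, that is, $s(f)=s'(f)$. This proves (i). The variable $t$ takes $|M|=2^n$ values, so (ii) follows from (i).
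\end{proof}

\subsection{The Structure of the Weights}

From now on $K$ is admissible and $d=3m$. We split $\bar w$ into three blocks $\bar w^\ell=(w^\ell_1,\dots,w^\ell_m)$, $\ell=1,2,3$. The functions of $\bar w$ are called \emph{data functions}. For two data functions $f,g$, let $\Sel(f,g)$ be the atom
\[
(tf+(1+t)g)\perp t .
\]
Its left-hand side is one variable, which differs from $t$ unless $f=1$ and $g=0$.

\begin{definition}
The set $\Delta_m$ consists of $\Gamma_{3m}$, the IAs stating that each $w^\ell_j$ is independent of the tuple of all other entries of $\bar w$, and the atoms $\Sel(w^1_j,w^\ell_j)$ for $1\leq j\leq m$ and $\ell=2,3$.
\end{definition}

A \emph{product law} is a function $\nu\colon\F^{3m}\to F_K$ of the form
\[
\nu(\alpha^1,\alpha^2,\alpha^3)=\prod_{\ell=1}^3\prod_{j=1}^m\mu_j(\alpha^\ell_j),\qquad\text{where }\mu_j(0)+\mu_j(1)=1 .
\]
It is \emph{degenerate} if some $\mu_j(0)$ or $\mu_j(1)$ is zero. Otherwise $\mu_j(0)=1/(1+\xi_j)$ and $\mu_j(1)=\xi_j/(1+\xi_j)$, where $\xi_j=\mu_j(1)/\mu_j(0)$. In this case we write $\nu=\nu_{\bar\xi}$, and every $\bar\xi\in G_K^m$ arises in this way.

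The \emph{standard team} $\X_{\bar\xi}$ contains, for each $\omega\in\Omega$, the assignment $f\mapsto f(\omega)$ with weight $\nu_{\bar\xi}(\bar w(\omega))/2^6$. Here $2$ stands for $1+1\in G_K$, so the team is normalized also when $K$ is idempotent.

\begin{lemma}\label{lem:standard}
The team $\X_{\bar\xi}$ satisfies $\Delta_m$. It satisfies $\Sel(f,g)$ iff $f$ and $g$ have the same law under $\nu_{\bar\xi}$.
\end{lemma}
\begin{proof}
For $h=tf+(1+t)g$ we have $P(h=v,t=1)=P(f=v)/2$ and $P(h=v,t=0)=P(g=v)/2$. This gives the second claim, and with it the atoms $\Sel(w^1_j,w^\ell_j)$. The FDs hold by definition. For any frame, the joint law of $(\bar w,u_1,\dots,u_6)$ is the product of $\nu_{\bar\xi}$ and six factors $1/2$, which gives the remaining IAs.
\end{proof}

Conversely, the data of an arbitrary model of $\Delta_m$ splits into independent factors.

\begin{lemma}\label{lem:weights}
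Let $\X$ be a normalized team that satisfies $\Delta_m$. Take $\pi_1,\dots,\pi_n$ from Lemma~\ref{lem:support}, and let $\omega_i(s)\in\F^{3m}$ be the $\bar w$-part of $\pi_i(s)$.
\begin{itemize}
\item[(i)] The functions $\omega_1,\dots,\omega_n,\hat t$ are independent, and the law $\nu_i$ of $\omega_i$ is a product law.
\item[(ii)] $\X\models\Sel(f,g)$ iff the data functions $f$ and $g$ have the same law under every $\nu_i$.
\end{itemize}
\end{lemma}
\begin{proof}
We identify vectors in $\F^n$ with subsets of $[n]=\{1,\dots,n\}$. The tuple $(\omega_1,\dots,\omega_n)$ is determined by the values of $\bar w$, so it is independent of $\hat t$ by an IA of $\Gamma_{3m}$. For $I\subseteq[n]$, let $(f,g)_I$ be the vector whose $i$th entry is $f(\omega_i)$ for $i\in I$ and $g(\omega_i)$ for $i\notin I$. If $h=tf+(1+t)g$, then
\[
P(\hat h=v,\ \hat t=I)=P((f,g)_I=v)\,P(\hat t=I),
\]
and $P(\hat t=I)\neq0$ for all $I$ by Lemma~\ref{lem:support}(ii). In view of Lemma~\ref{lem:support}(i), it follows that
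\begin{equation}\label{eq:sel}
\X\models\Sel(f,g)\iff\text{the law of $(f,g)_I$ is the same for all }I\subseteq[n].
\end{equation}
Apply this to the atoms $\Sel(w^1_j,w^\ell_j)$. The cases $I=[n]$ and $I=\emptyset$ show that $\hat w^1_j,\hat w^2_j,\hat w^3_j$ have a common law. Since $\hat w^1_j$ and $\hat w^2_j$ are independent, the case of general $I$ shows that this law is the product of its marginals on $I$ and on $[n]\setminus I$. Splitting off one coordinate at a time, we see that it is the product of its $n$ one-dimensional marginals. In the same way, the IAs of $\Delta_m$ make the $3m$ vectors $\hat w^\ell_j$ independent. This proves (i). By (i), the entries of $(f,g)_I$ are independent, so (ii) follows from \eqref{eq:sel}.
\end{proof}

We call $\nu_1,\dots,\nu_n$ the \emph{factors} of $\X$.

\subsection{Premises and Conclusions}

Let $\theta$ be a clause, or an ordered clause whose conclusions are equations. By introducing a new variable for each occurrence of a subterm, we can bring $\theta$ into the following \emph{normal form} without changing its meaning. The variables are $\xi_1,\dots,\xi_m$ with $m\geq1$. The conclusions are $\xi_{2j-1}=\xi_{2j}$ for $1\leq j\leq k$. Each premise has one of the forms
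\[
\xi_j=1,\qquad\xi_j=\xi_{j'},\qquad\xi_j+\xi_{j'}=\xi_{j''},\qquad\xi_j\xi_{j'}=\xi_{j''},\qquad\xi_j\preceq_{\xi_{j''}}\xi_{j'},
\]
with distinct indices. For each premise of the last form, we also include equational premises that express $\xi_j+\xi_{j''}=\xi_{j'}+\xi_{j''}$.

For $\alpha\in\F^m$ and $A\subseteq\F^m$, put $\xi^\alpha:=\prod_{j:\alpha_j=1}\xi_j$ and $S_A:=\sum_{\alpha\in A}\xi^\alpha$. Every equational premise has the form $S_A=S_B$ with disjoint $A$ and $B$. Define the data function $\chi_A$ by
\[
\chi_A=1\iff\bar w^1\in A,\quad\bar w^2=(0,\dots,0),\quad\bar w^3=(1,\dots,1).
\]
The conditions on $\bar w^2$ and $\bar w^3$ ensure that the event $\chi_A=1$ has weight zero under every degenerate product law. Under $\nu_{\bar\xi}$ its weight is $\kappa S_A(\bar\xi)$, where $\kappa\in G_K$ does not depend on $A$. For disjoint $A$ and $B$, we get
\begin{equation}\label{eq:chi}
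\chi_A\text{ and }\chi_B\text{ have the same law under }\nu_{\bar\xi}\iff S_A(\bar\xi)=S_B(\bar\xi).
\end{equation}
No subtraction is needed here: if $\rho$ is the weight of $\chi_A=\chi_B=0$, then the events $\chi_A=0$ and $\chi_B=0$ have weights $\rho+\kappa S_B(\bar\xi)$ and $\rho+\kappa S_A(\bar\xi)$.

Let $\Pi_\theta$ consist of $\Delta_m$ and the following atoms. For each premise $S_A=S_B$, we take $\Sel(\chi_A,\chi_B)$. For each premise $\xi_j\preceq_{\xi_{j''}}\xi_{j'}$, we take the IND
\begin{equation}\label{eq:ind}
(f,t,ft)\leq(g,t,gt),\qquad\text{where }f=\chi_A,\ g=\chi_B,\ S_A=\xi_j,\ S_B=\xi_{j'} .
\end{equation}

\begin{lemma}\label{lem:premises}
Let $K$ be admissible, and totally zero-min ordered if $\preceq$ occurs in $\theta$.
\begin{itemize}
\item[(i)] If $\bar\xi\in G_K^m$ satisfies the premises of $\theta$, then $\X_{\bar\xi}\models\Pi_\theta$.
\item[(ii)] If a normalized team satisfies $\Pi_\theta$ and has $\nu_{\bar\xi}$ as a factor, then $\bar\xi$ satisfies the premises of $\theta$.
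\end{itemize}
\end{lemma}
\begin{proof}
For $\Delta_m$ and the equational premises, both claims follow from \eqref{eq:chi} and Lemmas \ref{lem:standard} and~\ref{lem:weights}. It remains to consider an atom \eqref{eq:ind}.

(i) In $\X_{\bar\xi}$ the atom says that $P(f=v)\leq P(g=v)$ for $v=0,1$. For $v=1$ this is $\kappa\xi_j\leq\kappa\xi_{j'}$, which holds. For $v=0$ the two sides are $\rho+\kappa\xi_{j'}$ and $\rho+\kappa\xi_j$. They are equal, because $\kappa\xi_{j''}$ is one of the summands of $\rho$.

(ii) Let $p\in X(f)$, and let $J\subseteq[n]$ be the corresponding value of $\hat f$. For each $I\subseteq[n]$ there is an $s_I\in X$ with $s_I(f)=p$ and $\hat t(s_I)=I$. By \eqref{eq:ind}, there is an $s'_I\in X$ that gives $(g,t,gt)$ the values that $s_I$ gives to $(f,t,ft)$. Let $J'$ be the value of $\hat g$ that corresponds to the value $p$ of $g$. By Lemma~\ref{lem:support}(i),
\[
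I\cap J=\emptyset\iff s_I(ft)=s_\emptyset(ft)\iff s'_I(gt)=s'_\emptyset(gt)\iff I\cap J'=\emptyset .
\]
Hence $J=J'$. At the values given by $s_I$, the atom now reads $P(\hat f=J)P(\hat t=I)\leq P(\hat g=J)P(\hat t=I)$. So $P(\hat f=J)\leq P(\hat g=J)$, and this is trivially true also for those $J$ that are not values of $\hat f$. Summing over all $J$ that contain $i$, we find that the weight of $f=1$ under $\nu_i$ is at most that of $g=1$. If $\nu_i=\nu_{\bar\xi}$, this means $\xi_j\leq\xi_{j'}$. The equation $\xi_j+\xi_{j''}=\xi_{j'}+\xi_{j''}$ follows from the equational premises.
\end{proof}

\begin{proposition}\label{prop:encoding}
Let $\theta$ be a clause, or an ordered clause whose conclusions are equations. One can compute a finite set of atoms $\Sigma\cup\{\tau\}$ such that
\[
\Sigma\models_K\tau\iff\theta\text{ is true in }G_K
\]
for every admissible $K$ (totally zero-min ordered, if $\preceq$ occurs in $\theta$). All the atoms are FDs or disjoint IAs, except that $\Sigma$ contains INDs if $\preceq$ occurs in $\theta$, and that $\tau$ is a UMDE if $\theta$ has at least two conclusions.
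\end{proposition}
\begin{proof}
Let $\theta$ be in normal form, with $k$ conclusions. Define disjoint sets $A,B\subseteq\F^m$ by the identity
\begin{equation}\label{eq:expand}
\prod_{j=1}^k(\xi_{2j-1}-\xi_{2j})=S_A-S_B
\end{equation}
of polynomials over $\Z$. For $k=0$, this means $S_A=1$ and $S_B=0$.

\emph{The case $k\leq1$.} Let $\Sigma:=\Pi_\theta$ and $\tau:=\Sel(\chi_A,\chi_B)$. A tuple $\bar\xi\in G_K^m$ satisfies some conclusion iff $S_A(\bar\xi)=S_B(\bar\xi)$. If $\bar\xi$ refutes $\theta$, then $\X_{\bar\xi}$ satisfies $\Sigma$ by Lemma~\ref{lem:premises}(i), and it violates $\tau$ by \eqref{eq:chi} and Lemma~\ref{lem:standard}.

Suppose that $\theta$ is true in $G_K$, and let $\X$ be a normalized team that satisfies $\Sigma$. Under a degenerate factor, $\chi_A$ and $\chi_B$ both have the law of the constant $0$. For a factor $\nu_{\bar\xi}$, the tuple $\bar\xi$ satisfies the premises by Lemma~\ref{lem:premises}(ii). Hence $S_A(\bar\xi)=S_B(\bar\xi)$, and the two laws agree again. So $\X\models\tau$ by Lemma~\ref{lem:weights}(ii).

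\emph{The case $k\geq2$.} Let $\bar\chi_A$ be the tuple of the variables $\chi_{\{\alpha\}}$, $\alpha\in A$, and define $\bar\chi_B$ likewise. Take new variables $y,z$, and put
\[
\Sigma:=\Pi_\theta\cup\{\dep(\bar\chi_A,y),\ \dep(y,\bar\chi_A),\ \dep(\bar\chi_B,z),\ \dep(z,\bar\chi_B)\},\qquad\tau:=y\approx^*z .
\]
In a model of $\Sigma$, the atom $\tau$ says that $\bar\chi_A$ and $\bar\chi_B$ have the same spectrum. We claim that they have the same spectrum under $\nu_{\bar\xi}$ iff $\bar\xi$ satisfies some conclusion of $\theta$. The two spectra are
\[
\{\{\kappa\xi^\alpha:\alpha\in A\}\}\uplus\{\{\rho+\kappa S_B(\bar\xi)\}\}\quad\text{and}\quad\{\{\kappa\xi^\alpha:\alpha\in B\}\}\uplus\{\{\rho+\kappa S_A(\bar\xi)\}\},
\]
where the last element of each is the weight of the zero vector. They are clearly equal if
\begin{equation}\label{eq:multiset}
\{\{\xi^\alpha:\alpha\in A\}\}=\{\{\xi^\alpha:\alpha\in B\}\}.
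\end{equation}
Conversely, suppose that they are equal. Each of $S_A$ and $S_B$ has $2^{k-1}$ monomials, and each of $\xi_1,\dots,\xi_{2k}$ occurs in $2^{k-2}$ of these. So $\prod_{\alpha\in A}\kappa\xi^\alpha=\prod_{\alpha\in B}\kappa\xi^\alpha$. Comparing the products of all elements of the two spectra, we see that their last elements are equal. This gives \eqref{eq:multiset}.

Now let $\Z[G_K]$ be the group ring of the multiplicative group of $G_K$, with basis elements $[g]$. By \eqref{eq:expand}, condition \eqref{eq:multiset} says that $\prod_{j=1}^k([\xi_{2j-1}]-[\xi_{2j}])=0$ in $\Z[G_K]$. The subgroup generated by $\bar\xi$ is free abelian by Lemma~\ref{lem:basic}, so its group ring is a ring of Laurent polynomials and has no zero divisors. The product therefore vanishes iff $\xi_{2j-1}=\xi_{2j}$ for some $j$. This proves the claim.

If $\bar\xi$ refutes $\theta$, extend $\X_{\bar\xi}$ by letting the values of $y$ and $z$ be those of the tuples $\bar\chi_A$ and $\bar\chi_B$. By the claim, the result satisfies $\Sigma$ but not $\tau$. Suppose that $\theta$ is true in $G_K$, and let $\X$ be a normalized team that satisfies $\Sigma$. Under each factor, $\bar\chi_A$ and $\bar\chi_B$ have the same spectrum: for a degenerate factor both spectra are $\{\{1\}\}$, and otherwise we use Lemma~\ref{lem:premises}(ii) and the claim. By Lemmas \ref{lem:support}(i) and \ref{lem:weights}(i), the spectrum of a tuple of data functions in $\X$ is the multiset of all products formed by taking one element from its spectrum under each factor. Hence $\X\models\tau$.
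\end{proof}

\section{Classification Theorems}

The classical implication problems for conditional independence and for embedded multivalued dependencies allow only disjoint atoms. To cover them, we remove the FDs by duplicating variables. This device goes back to Beeri and Vardi for relations (see \cite{herrmann95}), and the probabilistic case is known as well (see \cite{li23}). A proof for admissible semirings is given in Appendix~\ref{app}.

\begin{lemma}\label{lem:disjoint}
Let $\Sigma$ be a finite set of FDs and disjoint IAs, and let $\tau$ be a disjoint IA. One can compute a finite set $\Sigma'$ of disjoint CIs such that, for every admissible $K$, we have $\Sigma\models_K\tau$ iff $\Sigma'\models_K\tau$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:horn}
Let $K$ and $L$ be admissible semirings, and let $\C$ be one of the classes FD+IA, disjoint CI, and FD+MI+CI. Then
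\[
\Imp_\C(K)\subseteq\Imp_\C(L)\iff\Horn(K)\subseteq\Horn(L).
\]
\end{theorem}
\begin{proof}
The direction from right to left is Proposition~\ref{prop:easy}(i). For the other direction, let $\theta\in\Horn(K)$. Proposition~\ref{prop:encoding}, followed by Lemma~\ref{lem:disjoint} in the case of disjoint CIs, gives an implication between atoms of $\C$ that is valid over exactly those admissible semirings whose nonzero fractions satisfy $\theta$. It is valid over $K$, and hence over $L$. So $\theta\in\Horn(L)$.
\end{proof}

\begin{theorem}\label{thm:univ}
Let $K$ and $L$ be admissible semirings, and let $\C$ be any class that contains FD+IA+UMDE and is contained in FD+MI+CI+MDE+MDI. Then
\[
\Imp_\C(K)\subseteq\Imp_\C(L)\iff\Univ(K)\subseteq\Univ(L).
\]
\end{theorem}
\begin{proof}
Argue as above, using Propositions \ref{prop:easy}(ii) and \ref{prop:encoding}.
\end{proof}

\begin{theorem}\label{thm:ord}
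Let $K$ and $L$ be totally zero-min ordered admissible semirings, and let $\C$ be the class FD+MI+CI+MDE+MDI+IND. Then
\[
\Imp_\C(K)\subseteq\Imp_\C(L)\iff\Univ_\preceq(K)\subseteq\Univ_\preceq(L).
\]
\end{theorem}
\begin{proof}
Since the order is total, $p\preceq_rq$ is equivalent to $(p+r=q+r)\wedge(q\preceq_rp\to p=q)$. Applying this to the conclusions, we can rewrite any ordered clause as a finite conjunction of ordered clauses whose conclusions are equations. The claim then follows from Propositions \ref{prop:easy}(iii) and~\ref{prop:encoding}.
\end{proof}

\section{Consequences for Classes of Semirings}

In this section we apply the classification to concrete semirings. We write $\Imp(K)$ for $\Imp_\C(K)$, where $\C$ is any one of the three classes of Theorem~\ref{thm:horn}. We begin with the special position of set and bag semantics.

\begin{corollary}\label{cor:max}
Let $K$ and $L$ be admissible, with $K$ idempotent and $L$ not idempotent. Then $\Imp(K)\subseteq\Imp(\B)$ and $\Imp(L)\subseteq\Imp(\N)$, and neither of $\Imp(K)$ and $\Imp(L)$ contains the other. Moreover, $\Imp(\N[X])=\Imp(\N)$.
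\end{corollary}
\begin{proof}
The structure $G_\B=\{1\}$ embeds in $G_K$, and $G_\N$ embeds in $G_L$ by Lemma~\ref{lem:basic}. Both $1+1=1$ and its negation are Horn clauses, which gives the incomparability. Evaluation at all positive rational points embeds $G_{\N[X]}$ in a power of $G_\N$, so $\Horn(\N)\subseteq\Horn(\N[X])$.
\end{proof}

\subsection{Idempotent Semirings}

If $K$ is idempotent, then $G_K$ is a lattice-ordered abelian group whose join is $+$. It is a classical fact, going back to Weinberg \cite{weinberg63}, that all nontrivial groups of this kind have the same Horn theory. We include the short argument.

\begin{corollary}\label{cor:idem}
Every idempotent admissible semiring $K$ other than $\B$ satisfies $\Imp(K)=\Imp(\T)\subsetneq\Imp(\B)$.
\end{corollary}
\begin{proof}
We show that $G_K$ satisfies the same Horn clauses as $Z:=(\Z,\max,+,0)$. Take $g\neq1$ in $G_K$. Then $h:=1+g+g^{-1}$ lies strictly above $1$ in the lattice order, and the powers of $h$ form a copy of $Z$.

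Conversely, let a Horn clause fail in $G_K$. A lattice-ordered abelian group embeds in a product of totally ordered abelian groups \cite[Ch.~XIII]{birkhoff67}, so the clause fails in one of these. Write this group additively, and record how the values of all subterms are ordered at a refuting tuple. This resolves every join. It yields a solvable finite system of homogeneous linear equations and strict inequalities with integer coefficients, all of whose solutions refute the clause. By Fourier--Motzkin elimination, the system has a rational solution, and hence an integer one. So the clause fails in $Z$.

The inclusion in $\Imp(\B)$ is strict because $\forall\xi\,(\xi=1)$ is true only in $G_\B$.
\end{proof}

\begin{example}
Corollary~\ref{cor:idem} fails when UMDEs are added. For $n\geq1$, let $K_n$ be obtained by adjoining a zero to the direct power $Z^n$. The clause
\[
\forall\xi_0\dots\xi_n\Bigl(\bigwedge_{i<j}\xi_i+\xi_j=1\to\bigvee_i\xi_i=1\Bigr)
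\]
says that among $n+1$ nonpositive vectors with pairwise disjoint supports, one is the zero vector. It is true in $Z^n$ and false in $Z^{n+1}$. Since $Z^n$ embeds in $Z^{n+1}$, Theorem~\ref{thm:univ} shows that the implication problems for FD+IA+UMDE over $K_1,K_2,\dots$ form a strictly decreasing chain.
\end{example}

\subsection{Semirings with Additive Cancellativity}

Many rules for probabilistic independence are proved by entropy arguments, which have no direct meaning in a general semiring. We now determine the semirings over which all such rules remain valid.

\begin{definition}
An admissible semiring $K$ is \emph{real} if it is additively cancellative and, for all $r\geq1$ and all nonzero $g_i,x_i,y_i\in K$,
\begin{equation}\label{eq:real}
\sum_{i=1}^rg_i(x_i^2+y_i^2)=\sum_{i=1}^r2g_ix_iy_i\quad\text{implies}\quad x_1=y_1 .
\end{equation}
\end{definition}

We use the formal Positivstellensatz \cite[Prop.~4.4.1]{bcr98} in the following form. Let $R$ be a commutative ring, and let $T\subseteq R$ contain all squares and be closed under sums and products. If $e\in R$ is sent to zero by every homomorphism from $R$ to a real closed field that is nonnegative on $T$, then $-e^{2r}\in T$ for some $r\geq0$. We also use Tarski's theorem that all real closed fields satisfy the same first-order sentences.

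Let $\alpha$ be a positive real algebraic number. Write its minimal polynomial over $\Z$ as $q_+-q_-$, where $q_+$ and $q_-$ have nonnegative coefficients. Choose rationals $0<r<\alpha<r'$ that separate $\alpha$ from the other real roots, and put
\[
\varphi_\alpha(\xi):=\exists\eta\,\exists\zeta\,\bigl(q_+(\xi)=q_-(\xi)\ \wedge\ r+\eta=\xi\ \wedge\ \xi+\zeta=r'\bigr).
\]
Among the positive elements of a real closed field, $\alpha$ is the only solution of $\varphi_\alpha$. After clearing denominators, $\neg\exists\xi\,\varphi_\alpha(\xi)$ is a Horn clause.

\begin{theorem}\label{thm:real}
Let $K$ be admissible.
\begin{itemize}
\item[(i)] $\Imp(\R_{\geq0})\subseteq\Imp(K)$ iff $K$ is real.
\item[(ii)] $\Imp(\R_{\geq0})=\Imp(K)$ iff $K$ is real and the positive real algebraic numbers embed in $G_K$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Condition \eqref{eq:real} and the statements $\xi+\zeta=\eta+\zeta\to\xi=\eta$ and $\xi+\zeta\neq\zeta$ are Horn clauses true in $\R_{>0}$. By Theorem~\ref{thm:horn}, the inclusion therefore forces $K$ to be real.

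Conversely, let $K$ be real. Clearing denominators shows that $F_K$ is real, so $F_K$ embeds in its ring of differences $R$. Each element of $R$ is a difference of two elements of $G_K$. Thus \eqref{eq:real} says that $\sum_ig_ie_i^2=0$, with $g_i\in G_K$ and $e_i\in R$, forces all $e_i$ to be zero. In particular, $R$ has no nonzero nilpotents. Let $T$ be the set of all sums $\sum_ig_ie_i^2$. For $e\neq0$ we cannot have $-e^{2r}\in T$, as this would give $e^r=0$. By the Positivstellensatz, some homomorphism from $R$ to a real closed field is nonnegative on $T$ and nonzero at $e$. It is positive on $G_K$, because the elements of $G_K$ are units and lie in $T$. Hence $G_K$ embeds in a nonempty product of structures $E_{>0}$, where each $E$ is real closed. By Tarski's theorem $\Horn(\R_{\geq0})\subseteq\Horn(K)$, and Theorem~\ref{thm:horn} applies.

(ii) The real algebraic numbers form a real closed field. If the positive ones embed in $G_K$, then $\Horn(K)\subseteq\Horn(\R_{\geq0})$ by Tarski's theorem, and for real $K$ we get equality from (i). Conversely, suppose that the implication problems coincide. Then $K$ is real, and by Theorem~\ref{thm:horn} each $\varphi_\alpha$ has a solution $g_\alpha\in G_K$. Under the embedding constructed in (i), every coordinate of $g_\alpha$ equals $\alpha$. So $\alpha\mapsto g_\alpha$ is an embedding.
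\end{proof}

\begin{example}
Let $K=\{0\}\cup\{p+q\varepsilon:p>0\}\subseteq\R[\varepsilon]/(\varepsilon^2)$, whose elements record a weight together with its derivative. This semiring is admissible and additively cancellative, and the lexicographic order is a total zero-min order. It is not real, since $\xi=1$ and $\eta=1+\varepsilon$ refute the clause $\xi^2+\eta^2=2\xi\eta\to\xi=\eta$. The clause is true in $\R_{>0}$ and in $Z$. Its encoding is therefore one CI implication that is valid over the Boolean, bag, probability, provenance, tropical, and Viterbi semirings, but not over $K$.
\end{example}

\begin{corollary}\label{cor:fields}
Let $E$ and $E'$ be fields of real algebraic numbers. Then $\Imp(E'_{\geq0})\subseteq\Imp(E_{\geq0})$ iff $E\subseteq E'$. In particular, the additively cancellative admissible semirings have exactly $2^{\aleph_0}$ different implication problems.
\end{corollary}
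\begin{proof}
If $E\subseteq E'$, then $E_{>0}$ is a substructure of $E'_{>0}$. Otherwise there is a positive $\alpha\in E\setminus E'$, and $\neg\exists\xi\,\varphi_\alpha(\xi)$ is true in $E'_{>0}$ but not in $E_{>0}$. The fields $\Q(\sqrt p:p\in S)$, where $S$ is a set of primes, are pairwise distinct. Finally, up to renaming variables there are only countably many implications.
\end{proof}

\begin{remark}
As a special case, some implication between disjoint CIs holds for all distributions with rational probabilities and fails for a real one. Whether this can happen is a reformulation of a conjecture of Mat\'u\v{s} \cite{matus99b}, which asserts that it cannot; see \cite[Section~5]{boege24}.
\end{remark}

\section{Conclusion and Open Questions}

We have classified the implication problems for independence over positive, commutative, and multiplicatively cancellative semirings. The outcome contrasts with the uniform axiomatizations of \cite{hirvonen25}. Neither FD+UMI+UMDE nor UMI+UMDE+IA (where UMI stands for unary MI) can distinguish two additively cancellative admissible semirings. By Theorem~\ref{thm:univ}, the union of these two classes distinguishes them as soon as some universal sentence about their nonzero fractions does. The following questions are not answered by our results.
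\begin{itemize}
\item[(i)] What is the right invariant without multiplicative cancellativity, for example for the fuzzy semiring? Lemma~\ref{lem:support} still applies, but our treatment of the weights uses division.
\item[(ii)] The classes FD+MI and FD+IND make sense over positive monoids. Which properties of the monoid do their implication problems retain?
\item[(iii)] Our translation uses one variable for each Boolean function and is far from economical. How many variables are needed to separate two given semirings?
\end{itemize}

\appendix

\section{Proof of Lemma~\ref{lem:disjoint}}\label{app}

We may assume that each FD of $\Sigma$ has the form $\dep(\bar x,y)$, where $\bar x$ is repetition-free and does not contain $y$. Let $D$ be the set of variables of $\Sigma\cup\{\tau\}$, and add a new variable $x'$ for each $x\in D$. Let $\bar z_x$ list all old and new variables except $x$ and $x'$. The set $\Sigma'$ consists of
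\begin{itemize}
\item the IAs of $\Sigma$,
\item the atom $y\perp_{\bar x}y'$ for each $\dep(\bar x,y)\in\Sigma$, and
\item the atoms $x\perp_{x'}\bar z_x$ and $x'\perp_x\bar z_x$ for each $x\in D$.
\end{itemize}
A CI $\bar y\perp_{\bar x}\bar z$ holds whenever $\dep(\bar x,\bar y)$ does. Hence a counterexample to $\Sigma\models_K\tau$ becomes a counterexample to $\Sigma'\models_K\tau$ when each $x'$ is given the value of $x$.

Suppose then that $\Sigma\models_K\tau$, and let $\X$ be a normalized team that satisfies $\Sigma'$. For $x\in D$, form the bipartite graph with sides $X(x)$ and $X(x')$ and edge set $X(xx')$. Let $x^\circ(s)$ be the connected component that contains the edge $s(xx')$. It is determined by $s(x)$, and also by $s(x')$. We write $p^\circ$ for the component of $p\in X(x)$.

For an edge $(p,p')$ and a tuple of values $\bar r$, the last two atoms give
\[
\frac{P(x=p,\ x'=p',\ \bar z_x=\bar r)}{P(x=p,\ x'=p')}=\frac{P(x=p,\ \bar z_x=\bar r)}{P(x=p)}=\frac{P(x'=p',\ \bar z_x=\bar r)}{P(x'=p')} .
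\]
The middle quotient therefore depends only on $p^\circ$ and $\bar r$. Summing its numerators and denominators over the values of $x$ in one component shows that it equals $P(x^\circ=p^\circ,\bar z_x=\bar r)/P(x^\circ=p^\circ)$. Put $\beta_x(p):=P(x=p)/P(x^\circ=p^\circ)\in G_K$. For every function $h$ of $\bar z_x$, we then have
\[
P(x=p,\ h=v)=\beta_x(p)\,P(x^\circ=p^\circ,\ h=v).
\]
Let $\bar x=x_1\dots x_r$ be distinct variables of $D$, let $p_i\in X(x_i)$, and let $h$ be a function of the variables other than the $x_i$ and $x'_i$. Applying the last identity to $x_1,\dots,x_r$ in turn gives
\begin{equation}\label{eq:reduce}
P(\bar x=\bar p,\ h=v)=P(\bar x^\circ=\bar p^\circ,\ h=v)\prod_{i=1}^r\beta_{x_i}(p_i).
\end{equation}

Let $\X^\circ$ be the normalized team over $D$ given by the joint law of the functions $x^\circ$. By \eqref{eq:reduce} with constant $h$, a disjoint IA over $D$ holds in $\X$ iff it holds in $\X^\circ$, since the same nonzero factors appear on both sides of its defining equation.

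Now let $\dep(\bar x,y)\in\Sigma$, and suppose that a value $\bar p^\circ$ of $\bar x^\circ$ occurs together with the values $\gamma$ and $\gamma'$ of $y^\circ$. By \eqref{eq:reduce} with $h=y^\circ$, the value $\bar p$ of $\bar x$ occurs with both of them as well. So it occurs with a value $q\in\gamma$ of $y$ and with a value $q'\in\gamma'$ of $y'$. By $y\perp_{\bar x}y'$ and positivity, $(q,q')$ is an edge, and hence $\gamma=\gamma'$. Thus $\X^\circ\models\Sigma$. It follows that $\X^\circ\models\tau$, and therefore $\X\models\tau$. \qed

\end{document}
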